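\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Convergence Rates for the Biological Oja's Rule\\ over All Learning-Rate Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The biological Oja's rule is a local Hebbian update with which one neuron solves streaming principal component analysis (PCA). Chou and Wang (COLT 2020) proved its first convergence rate. From a random start, their bound has three logarithmic factors and grows like $1/\delta^2$ in the failure probability $\delta$.

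We determine the worst-case convergence time up to absolute constants. Let $n$ be the dimension, $\lambda$ the scale of the top eigenvalue, $g$ the eigengap and $\epsilon$ the error. From a random start, the best deterministic schedule of learning rates in $[0,1/10]$ takes
\[
\Theta\left(\frac{\lambda}{g^2}\left(\frac{\log(1/\delta)}{\epsilon}+S\log\frac S\delta\right)\right)\text{ steps},\qquad S=\log\frac1{\lambda\delta}+\frac g\lambda\log n .
\]
The worst case is over bounded streams that may be dependent, as long as their conditional covariance keeps the same top eigenpair. The first term is the information-theoretic bound. The second is a cost of the rule itself: even for i.i.d.\ inputs, every such schedule needs $\log^{2-o(1)}(1/\delta)$ samples. We also obtain tight rates for warm starts and for constant learning rates, which answers Chou and Wang's questions about the logarithmic factors.
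\end{abstract}

\section{Introduction}

A sensory neuron sees each stimulus once, and a synapse knows little more than the activity at its two ends. Oja~\cite{Oja82} showed that such a neuron can nonetheless learn the top principal component of its inputs. Whether this can explain adaptation in a system like the retina depends on how long learning takes, how that time grows with the number of synapses, and how often learning fails.

Chou and Wang~\cite{CW20} gave the first finite-time answer. Their bound is polylogarithmic in the number of synapses, but from a random start it is polynomial in the inverse failure probability. In machine learning one repairs this by aggregating independent runs, an option that a single neuron does not have. We ask what a single run can achieve.

\begin{theorem}[informal]
One run of the biological Oja's rule attains the information-theoretic rate for streaming PCA, with no logarithmic loss, after a burn-in that is polylogarithmic in the dimension and the inverse failure probability. The inputs need not be independent. In the worst case, no deterministic schedule shortens this burn-in by more than a constant factor.
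\end{theorem}

The model is set up in Section~\ref{sec:def} and the rates are described in Section~\ref{sec:results}. Section~\ref{sec:overview} explains the ideas of the proofs, and Section~\ref{sec:related} compares our work with the literature.

\subsection{Biological Oja's rule and streaming PCA}\label{sec:def}

\begin{problem}[Streaming PCA]\label{prob}
Let $n\ge2$ and $0<g\le\lambda\le1$. Consider random vectors $x_1,x_2,\ldots\in\R^n$ with $\|x_t\|\le1$, and put $A_t=\E[x_tx_t^\top\mid x_1,\dots,x_{t-1}]$. They form a \emph{$(\lambda,g)$-stream} if, for a fixed unit vector $v_1$ and a fixed $\lambda_1\in[\lambda/2,\lambda]$, almost surely for every $t$,
\[
A_tv_1=\lambda_1v_1\qquad\text{and}\qquad u^\top A_tu\le\lambda_1-g\quad\text{for all unit }u\perp v_1 .
\]
The goal is to find, with probability at least $1-\delta$, a vector $w$ whose error $s(w)=1-\langle w,v_1\rangle^2/\|w\|^2$ is at most $\epsilon$.
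\end{problem}

The i.i.d.\ unit vectors of~\cite{CW20} are a special case, with $\lambda=\lambda_1$ and $g=\lambda_1-\lambda_2$.

\begin{definition}[Biological Oja's rule]
Given a unit vector $w_0$ independent of the stream, and a deterministic \emph{schedule} $\eta_t\in[0,1/10]$, set
\begin{equation}\label{eq:oja}
y_t=x_t^\top w_{t-1},\qquad w_t=w_{t-1}+\eta_ty_t(x_t-y_tw_{t-1}).
\end{equation}
In \emph{local convergence}, $w_0$ is any unit vector with $s(w_0)\le1/3$. In \emph{global convergence}, it is uniform on the sphere.
\end{definition}

\paragraph{Previous work.}
For i.i.d.\ inputs and a constant learning rate, the main theorem of~\cite{CW20} gives the times
\begin{align*}
T_{\rm local}&=O\left(\frac{\lambda}{g^2\epsilon}\log\frac1\epsilon\left(\log\frac1\delta+\log\log\log\frac1\epsilon\right)\right),\\
T_{\rm global}&=O\left(\frac{\lambda}{g^2}\log\frac n{\epsilon\delta}\cdot\max\left\{\frac1\epsilon\log\frac{\log(n/\epsilon)}{\delta},\ \frac1{\delta^2}\log^2\frac{\lambda n}{\delta g^2}\right\}\right).
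\end{align*}
Its authors ask for the optimal logarithmic factors, and they suspect that $\log(1/\epsilon)$ is unavoidable.
\begin{quote}
\textbf{Question}: Which of these costs belong to the rule, which to the choice of learning rates, and which only to the analysis?
\end{quote}

\subsection{Our results}\label{sec:results}

Throughout the paper,
\begin{equation}\label{eq:LS}
L=\log\frac1\delta,\qquad S=\log\frac1{\lambda\delta}+\frac g\lambda\log n .
\end{equation}
Unit-norm inputs have $\lambda\ge1/n$, and then $S\le2\log(n/\delta)$. Table~\ref{tab:main} gives our rates. The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{table}[ht]
\centering
\def\arraystretch{2.2}
\begin{tabular}{|c|c|c|}
\hline
 & Best constant rate & Best schedule\\\hline
Local & $\displaystyle\frac\lambda{g^2}\cdot\frac L\epsilon\log\frac1\epsilon$ & $\displaystyle\frac\lambda{g^2}\cdot\frac L\epsilon$\\\hline
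Global & $\displaystyle\frac\lambda{g^2}\left(\frac L\epsilon\Big(S+\log\frac1\epsilon\Big)+S\log\frac S\delta\right)$ & $\displaystyle\frac\lambda{g^2}\left(\frac L\epsilon+S\log\frac S\delta\right)$\\\hline
\end{tabular}
\caption{Worst-case convergence time on $(\lambda,g)$-streams. Each entry is both an upper and a lower bound, up to absolute constants.}
\label{tab:main}
\end{table}

Thus the terms $1/\delta^2$ and $\log\log\log(1/\epsilon)$ can be removed even with a constant rate. The factor $\log(1/\epsilon)$ is necessary for constant rates and disappears when the rate decays.

The burn-in $S\log(S/\delta)$ is at least $\log^2(1/\delta)$, and this behavior persists for independent inputs. For fixed $\lambda,g,\epsilon$, we show that every schedule needs
\begin{equation}\label{eq:iid}
\Omega\left(\frac{\log(1/\delta)\,\log(n/\delta)}{\log\log(n/\delta)}\right)
\end{equation}
samples on some i.i.d.\ stream. Offline PCA needs only $O(\log(n/\delta))$ samples there, by the matrix Bernstein inequality (see~\cite{JJKNS16}).

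\paragraph{Scope of the lower bounds.}
They assume $g\le\lambda/2$, $1/n\le\lambda\le1/4$, and $\epsilon,\delta$ below an absolute constant. The hard inputs have norm at most one, not exactly one. Every term in Table~\ref{tab:main} is matched by i.i.d.\ streams, except $S\log(S/\delta)$. That term is matched by a dependent stream whose conditional covariance is constant. For i.i.d.\ streams we have only the weaker Theorem~\ref{thm:lower}(d), which gives~\eqref{eq:iid}.

\paragraph{Biological perspectives.}
A neuron can be made very reliable at polylogarithmic cost. It tolerates a background whose statistics change with time and with past stimuli, provided that the top eigenpair persists. The number of synapses enters only through $S$, where $\log n$ is discounted by the relative gap $g/\lambda$.

\subsection{Technical overview}\label{sec:overview}

\paragraph{Insight 1: The difference of two runs is almost linear.}
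After a scalar rescaling, the rule becomes $z_t=(I+h_tx_tx_t^\top)z_{t-1}$, where $h_t$ depends on the state. Two runs on the same stream therefore use different matrices. We find an indefinite quadratic form in their difference that never decreases, whatever the inputs are. It implies that the difference obeys the linear recursion with step $\eta_t$, up to a relative error $O(\eta_t^2)$.

\paragraph{Insight 2: Local convergence implies global convergence.}
Resample the $v_1$-coordinate of a Gaussian initial vector. The difference of the two resulting runs starts exactly along $v_1$, so the local analysis applies to it, and it grows at rate nearly $\lambda_1$. A run that stays far from $v_1$ grows more slowly. Hence the two runs are unlikely to both stay far from $v_1$. We never divide by the small coordinate $\langle w_t,v_1\rangle$, which is where~\cite{AL17,CW20} lose $1/\delta^2$.

\paragraph{Insight 3: A run that has converged is predictable.}
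Late in a successful schedule, the weights have forgotten their random start. A stream can then be designed, without knowledge of $w_0$, so that a fluctuation carries them almost exactly to a saddle point. Too little time remains to escape. Only small learning rates make such fluctuations rare enough, and this forces the burn-in.

\subsection{Related works}\label{sec:related}

\paragraph{Oja's rule in machine learning.}
Most analyses concern the normalized rule $w_t\propto(I+\eta_tx_tx_t^\top)w_{t-1}$ with independent inputs. From a random start, the bounds of~\cite{AL17,HNW21,Liang} have a burn-in proportional to $\delta^{-2}$. The single-run bounds of~\cite{JJKNS16} and of the recent works~\cite{GKTY26,PRS26} are also polynomial in $1/\delta$. The last two reach polylogarithmic dependence by aggregating several runs. From a warm start, logarithmic dependence on $1/\delta$ was already known; for time-uniform versions see~\cite{CSWY20,PRS25,BR26}. Several of these papers treat $k$-PCA, gap-free error or instance-dependent variance, which we do not. Our upper bounds also hold for one run of the normalized rule.

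\paragraph{Lower bounds.}
The information-theoretic bound $\Omega(\lambda L/(g^2\epsilon))$ is from~\cite{AL17}, with the factor $L$ observed in~\cite{CW20}. We include a short proof for our class. Adversarial streams that defeat the normalized rule appear in~\cite{KW24,LinReg26}, and~\cite{BGHS26} avoids linear regret by randomizing the step size. Our hard streams are more constrained, since they must have the correct conditional covariance at every step.

\paragraph{Origins of the techniques.}
Coupling two runs that differ in the unstable direction is the idea of Jin et al.~\cite{JGNKJ17} for escaping saddle points. The growth of the unnormalized iterate is central in~\cite{JJKNS16,PX24}. Exponential moments of the error are used in~\cite{BDF13}, in the tradition of drift analysis~\cite{Hajek82}. We use stopping times much as~\cite{CW20} does, and schedules that are first constant and then decay appear in~\cite{AL17,HNW21}.

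\section{Preliminaries}

\subsection{Notations}
The rule commutes with rotations, so we take $v_1=e_1$. The $i$th coordinate of $w_t$ is $w_{t,i}$. The $\sigma$-algebra $\F_t$ is generated by the initial data and $x_1,\dots,x_t$, and $\E_t=\E[\,\cdot\mid\F_t]$. Since the initial data are independent of the stream, $\E_{t-1}[x_tx_t^\top]=A_t$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. In one-step calculations we often drop the index $t$.

\subsection{Probability toolbox}

\begin{lemma}[Killed processes]\label{lem:kill}
Let $Z_t\ge0$ be adapted, $\tau$ a stopping time and $\rho_t\ge0$ deterministic. If $\E_{t-1}Z_t\le\rho_tZ_{t-1}$ on $\{\tau\ge t\}$ for $t_0<t\le T$, then $\E[Z_T\one_{\tau>T}]\le\E[Z_{t_0}]\prod_{t_0<t\le T}\rho_t$.
\end{lemma}
\begin{proof}
Iterate $\E[Z_t\one_{\tau>t}]\le\E[Z_t\one_{\tau>t-1}]\le\rho_t\E[Z_{t-1}\one_{\tau>t-1}]$.
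\end{proof}

\begin{lemma}[Change of measure]\label{lem:com}
Let $\Q$ be obtained from $\Pr$ by changing the conditional laws of finitely many steps. Suppose that the likelihood ratio of step $t$ has conditional second moment at most $1+\chi_t$ under $\Pr$, where $\chi_t$ is deterministic. Then $\Pr[E]\ge\Q[E]^2\exp(-\sum_t\chi_t)$ for every event $E$.
\end{lemma}
\begin{proof}
The full likelihood ratio has second moment at most $\prod_t(1+\chi_t)$. Apply Cauchy--Schwarz.
\end{proof}

We also use the Paley--Zygmund inequality $\Pr[Z>\E Z/2]\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$.

\section{Main Result}

Our upper bounds use one family of schedules. Given $\beta\ge1$ and an integer $T_0\ge0$, define for $t\ge0$
\begin{equation}\label{eq:schedule}
\eta_t=\frac{c_1g}{\lambda\beta_t},\qquad \beta_t=\beta+\frac{c_1g^2}{16\lambda}\max\{t-T_0,0\},
\end{equation}
where $c_1$ is a small absolute constant. The rate equals $\eta_0$ until time $T_0$ and decays harmonically afterwards.

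\begin{theorem}[Main Theorem]\label{thm:upper}
There are absolute constants $c_1,K_1,K$ for which the following holds. Let $\epsilon,\delta\in(0,1/4]$. For local convergence put $S_*=1$ and $T_1=0$. For global convergence put $S_*=S$ and $T_1=\lceil K_1S/(g\eta_0)\rceil$. Use the schedule~\eqref{eq:schedule} with one of these choices.
\begin{itemize}
\item (Constant rate) $\displaystyle\beta=K\Big(\frac L\epsilon+\log S_*\Big)$ and $\displaystyle T=T_0=T_1+\Big\lceil\frac{16\log(2/\epsilon)}{g\eta_0}\Big\rceil$.
\item (Decaying rate) $\beta=K(L+\log S_*)$, $\displaystyle T_0=T_1+\Big\lceil\frac{16\log S_*}{g\eta_0}\Big\rceil$, and any $\displaystyle T\ge T_0+\frac{K^2\lambda L}{g^2\epsilon}$.
\end{itemize}
Then $\Pr[s(w_T)>\epsilon]\le\delta$ on every $(\lambda,g)$-stream. In particular, the four entries of Table~\ref{tab:main} are upper bounds.
\end{theorem}

The decaying schedule depends on neither $\epsilon$ nor $T$. For the converse, we say that $\eta_1,\dots,\eta_T$ \emph{succeeds} on a class of streams if $\Pr[s(w_T)>\epsilon]\le\delta$ for every stream in the class. In the local setting this must hold for every admissible $w_0$.

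\begin{theorem}[Matching lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following holds. Let $\epsilon,\delta\le c_0$, $g\le\lambda/2$ and $1/n\le\lambda\le1/4$. Let $\eta_1,\dots,\eta_T\in[0,1/10]$ be deterministic.
\begin{enumerate}
\item[(a)] Local or global success on i.i.d.\ $(\lambda,g)$-streams requires $T=\Omega\big(\frac{\lambda L}{g^2\epsilon}\big)$.
\item[(b)] With a constant rate, local success on these streams requires $T=\Omega\big(\frac{\lambda L}{g^2\epsilon}\log\frac1\epsilon\big)$, and global success requires $T=\Omega\big(\frac{\lambda L}{g^2\epsilon}(S+\log\frac1\epsilon)\big)$.
\item[(c)] Global success on all $(\lambda,g)$-streams requires $T=\Omega\big(\frac\lambda{g^2}S\log\frac S\delta\big)$.
\item[(d)] Global success on i.i.d.\ $(\lambda,g)$-streams requires $T\log T=\Omega(SL/\lambda)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof structure.}
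Section~\ref{sec:pre} shows that a rescaled run and the difference of two rescaled runs are both almost linear. Section~\ref{sec:local} proves local convergence for every almost linear process. Section~\ref{sec:global} applies this result twice to finish Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\section{Preprocessing}\label{sec:pre}

A \emph{run} is a sequence that satisfies~\eqref{eq:oja} and whose initial squared norm lies in $[1,1.1]$.

\subsection{Bounded weights and rescaling}

\begin{lemma}\label{lem:norm}
Every run satisfies $1\le\|w_t\|^2\le1.1$, and hence $y_t^2\le1.1$, for all $t$.
\end{lemma}
\begin{proof}
Expanding~\eqref{eq:oja} gives
\[
\|w_t\|^2-1=(1-2\eta y^2)(\|w_{t-1}\|^2-1)+2\eta y^2\cdot\frac\eta2\|x-yw_{t-1}\|^2 .
\]
By induction, $\|x-yw_{t-1}\|^2=\|x\|^2-y^2(2-\|w_{t-1}\|^2)\le1$. So the right side is a convex combination of two numbers in $[0,0.1]$.
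\end{proof}

Choose any $a_0>0$, and define the \emph{lift} of the run by $a_t=a_{t-1}/(1-\eta_ty_t^2)$ and $z_t=a_tw_t$. Then $s(z_t)=s(w_t)$ and
\begin{equation}\label{eq:lift}
z_t=z_{t-1}+\eta_ta_ty_tx_t=(I+h_tx_tx_t^\top)z_{t-1},\qquad h_t=\frac{\eta_t}{1-\eta_ty_t^2}.
\end{equation}
In particular $\|z_t\|$ is nondecreasing. Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:h}
\eta\le h\le1.13\,\eta,\qquad h-\eta\le1.13\,\eta^2y^2\le2\eta^2,\qquad(1+h)^2\le1+2.4\,\eta .
\end{equation}

\subsection{The difference of two runs}

\begin{lemma}[Pathwise linearization]\label{lem:diff}
Let $(z_t,a_t)$ and $(z_t',a_t')$ be lifts of two runs with the same inputs and the same schedule. Put $D_t=z_t'-z_t$ and $b_t=a_t'-a_t$, and suppose $|b_0|\le\|D_0\|$. Then $2\|D_t\|^2-b_t^2$ is nondecreasing, and
\[
\|D_t-(I+\eta_tx_tx_t^\top)D_{t-1}\|\le5\eta_t^2(y_t^2+y_t'^2)\|D_{t-1}\| .
\]
\end{lemma}
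\begin{proof}
Fix $t$ and write $m_k=a_t'y'^k-a_ty^k$. From~\eqref{eq:lift} and $a_{t-1}=a_t(1-\eta y^2)$ we get
\begin{equation}\label{eq:m}
D_t=D_{t-1}+\eta m_1x,\qquad x^\top D_{t-1}=m_1-\eta m_3,\qquad b_t=m_0,\qquad b_{t-1}=m_0-\eta m_2 .
\end{equation}
Let $\omega=\sqrt{a_ta_t'}\,|y'-y|$. Direct expansion shows that $m_0m_2=m_1^2-\omega^2$. By~\eqref{eq:m}, the increment of $2\|D\|^2-b^2$ is at least
\begin{equation}\label{eq:incr}
4\eta m_1(m_1-\eta m_3)-2\eta m_0m_2=2\eta\,(m_1^2+\omega^2-2\eta m_1m_3).
\end{equation}
This expression is symmetric in the two runs, so we may assume $a_t\le a_t'$. Then $a_t|y'-y|\le\omega$, and the identity $m_3=y'^2m_1+y(y+y')a_t(y'-y)$ gives $|m_3|\le1.1|m_1|+2.2\,\omega$. Hence $2\eta|m_1m_3|\le0.44(m_1^2+\omega^2)$, and~\eqref{eq:incr} is nonnegative. This proves the first claim, and it follows that $|m_0|=|b_t|\le\sqrt2\|D_t\|$.

By~\eqref{eq:m}, the vector in the second claim equals $\eta^2m_3x$. Put $\Sigma=y^2+y'^2\le2.2$. The identity
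\[
m_3=(y^2+yy'+y'^2)m_1-yy'(y+y')m_0
\]
gives $|m_3|\le1.5\,\Sigma(|m_1|+\|D_t\|)$. Also $\|D_t\|\le\|D_{t-1}\|+0.1|m_1|$ and $|m_1|\le\|D_{t-1}\|+0.1|m_3|$ by~\eqref{eq:m}. Therefore $|m_3|\le3.15\,\Sigma\|D_{t-1}\|+0.363|m_3|$, so $|m_3|\le5\Sigma\|D_{t-1}\|$.
\end{proof}

\begin{definition}[Almost linear process]
An adapted process of nonzero vectors $V_t$ is \emph{almost linear} if $u=V_{t-1}/\|V_{t-1}\|$ and $\xi=(V_t-V_{t-1})/\|V_{t-1}\|$ satisfy, at every step,
\begin{equation}\label{eq:al}
\|\xi\|\le3\eta_t,\qquad\|\E_{t-1}\xi-\eta_tA_tu\|\le11\lambda\eta_t^2,\qquad\E_{t-1}\|\xi\|^2\le5\lambda\eta_t^2 .
\end{equation}
\end{definition}

\begin{corollary}\label{cor:al}
On a $(\lambda,g)$-stream, the lift $z_t$ is almost linear. So is the difference $D_t$ in Lemma~\ref{lem:diff}, if $D_0\ne0$.
\end{corollary}
\begin{proof}
Write $\xi=\eta xx^\top u+\zeta$. We have $y^2\le1.1$ and $\E_{t-1}y^2\le1.1\lambda$, and the same bounds for $y'$. So~\eqref{eq:h} and Lemma~\ref{lem:diff} give $\|\zeta\|\le11\eta^2$ and $\E_{t-1}\|\zeta\|\le11\lambda\eta^2$ in both cases. Together with $\E_{t-1}(x^\top u)^2\le\lambda$, this yields~\eqref{eq:al}. The process stays nonzero because $\|\xi\|<1$.
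\end{proof}

The first bound in~\eqref{eq:al} holds for arbitrary inputs of norm at most one. The other two use only the conditional law of the current input.

\section{Local Convergence: Staying in a Cone}\label{sec:local}

\begin{theorem}[Local convergence of almost linear processes]\label{thm:cone}
Let $V_t$ be almost linear under the schedule~\eqref{eq:schedule}, and put $s_t=s(V_t)$. Fix $t_0\le T_0\le T$, and let $\tau$ be the first $t\ge t_0$ with $s_t>7/8$. On the event $s_{t_0}\le3/4$,
\begin{align}
\Pr[\tau<\infty\mid\F_{t_0}]&\le p_{\rm exit}:=C(1+g\eta_0T_0)e^{-\beta/8},\label{eq:exit}\\
\Pr[\tau>T,\ s_T>\epsilon\mid\F_{t_0}]&\le\exp\left(2+\beta e^{-g\eta_0(T_0-t_0)/16}-\beta_T\epsilon\right).\label{eq:tail}
\end{align}
\end{theorem}

\paragraph{Proof overview and organization.}
Inside the cone $s\le7/8$, both the restoring drift and the variance of $s_t$ scale with $s_t$. This makes one exponential potential contract at all scales (Section~\ref{sec:pot}), so no union bound over scales is needed. Section~\ref{sec:param} checks the parameters of Theorem~\ref{thm:upper}.

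\subsection{An exponential potential}\label{sec:pot}

\begin{lemma}\label{lem:pot}
Let $Y_t=\exp(\beta_ts_t-2)$ and $k_t=g\eta_{t-1}/16$. If $c_1$ is small enough, then $\E_{t-1}Y_t\le Y_{t-1}^{1-k_t}$ whenever $s_{t-1}\le7/8$.
\end{lemma}
\begin{proof}
Use $u,\xi$ from~\eqref{eq:al}. Write $s=s_{t-1}$ and $X=s_t-s=s(u+\xi)-s(u)$. Since $\nabla s(u)=-2u_1(e_1-u_1u)$, we have $\|\nabla s(u)\|\le2\sqrt s$ and
\[
\nabla s(u)^\top A_tu=-2u_1^2(\lambda_1-u^\top A_tu)\le-2(1-s)gs\le-gs/4 .
\]
The Hessian of $s(\cdot)$ has operator norm at most $C$ at vectors of norm at least $1/2$. So Taylor's theorem and~\eqref{eq:al} give
\[
|X|\le C\eta_t,\qquad\E_{t-1}X\le-\tfrac14g\eta_ts+C\lambda\eta_t^2,\qquad\E_{t-1}X^2\le C\lambda\eta_t^2(s+\eta_t^2).
\]
Note that $\beta_t\lambda\eta_t=c_1g$ and $\beta_t\eta_t\le c_1$. For small $c_1$ we have $|\beta_tX|\le1$, and $e^v\le1+v+v^2$ on $[-1,1]$ yields
\[
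\log\E_{t-1}e^{\beta_tX}\le-\tfrac14g\eta_t\beta_ts+Cc_1g\eta_t(1+\beta_ts)\le\tfrac18g\eta_t(1-\beta_ts).
\]
Let $b=c_1g^2/(16\lambda)$. Then $g\eta_t\beta_t/8=2b$, $k_t\beta_{t-1}=b$ and $\beta_t\le\beta_{t-1}+b$. Hence $(1-g\eta_t/8)\beta_t\le(1-k_t)\beta_{t-1}$. Since also $g\eta_t/8\le2k_t$, we obtain $\log\E_{t-1}Y_t\le(1-k_t)(\beta_{t-1}s-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Condition on $\F_{t_0}$. Let $W_t=\exp(\beta_t(s_t-7/8))$. Lemma~\ref{lem:pot}, the inequality $Y^{1-k}\le Y+k$ and the monotonicity of $\beta_t$ show that on $\{\tau\ge t\}$,
\[
\E_{t-1}W_t\le W_{t-1}+k_te^{2-7\beta_t/8}.
\]
We have $W_{t_0}\le e^{-\beta/8}$ and $W_\tau\ge1$. Optional stopping therefore gives
\[
\Pr[\tau<\infty]\le e^{-\beta/8}+e^2\sum_{t\ge1}k_te^{-7\beta_t/8}.
\]
The terms with $t\le T_0$ sum to at most $g\eta_0T_0e^{-7\beta/8}$. For $t>T_0$ we have $k_t=(\beta_t-\beta_{t-1})/\beta_{t-1}\le\beta_t-\beta_{t-1}$, so those terms sum to at most $\int_\beta^\infty e^{-7v/8}\,dv$. This proves~\eqref{eq:exit}.

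Next let $M_t=\E[Y_t\one_{\tau>t}]$. Lemma~\ref{lem:pot} and Jensen's inequality give $M_t\le M_{t-1}^{1-k_t}$. As $M_{t_0}\le e^\beta$,
\[
\log M_T\le\beta\prod_{t_0<t\le T}(1-k_t)\le\beta e^{-g\eta_0(T_0-t_0)/16}.
\]
Markov's inequality now gives~\eqref{eq:tail}.
\end{proof}

\subsection{Choice of parameters}\label{sec:param}

\begin{lemma}\label{lem:param}
Fix $c_1$ and $K_1\ge1$, and let $K$ be large enough. In each of the four cases of Theorem~\ref{thm:upper}, $p_{\rm exit}\le\delta^2/32$, and the bound~\eqref{eq:tail} is at most $\delta/4$ for every $t_0\le T_1$. The smallest permitted $T$ is at most a constant times the entry of Table~\ref{tab:main}.
\end{lemma}
\begin{proof}
Recall that $L,S_*\ge1$. With a constant rate, $1+g\eta_0T_0\le CK_1S_*/\epsilon$. Since $L/\epsilon\ge\frac12(L+\log\frac1\epsilon)$, we also have $e^{-\beta/8}\le(\epsilon\delta/S_*)^{K/16}$. The bound~\eqref{eq:tail} is at most $\exp(2-\beta\epsilon/2)\le\exp(2-KL/2)$.

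With a decaying rate, $1+g\eta_0T_0\le CK_1S_*$ and $e^{-\beta/8}=(\delta/S_*)^{K/8}$. Since $\beta/S_*\le KL$, the bound~\eqref{eq:tail} is at most $\exp(2+KL-c_1K^2L/16)$. In both cases the two probability bounds follow for large $K$.

The bounds on $T$ follow from $1/(g\eta_0)=\lambda\beta/(c_1g^2)$. For the global constant rate we also use $\log S\log(1/\epsilon)\le S/\epsilon$.
\end{proof}

The local part of Theorem~\ref{thm:upper} follows from this lemma and Theorem~\ref{thm:cone}, applied to $V_t=z_t$ with $t_0=0$.

\section{Global Convergence: Comparing Two Runs}\label{sec:global}

\begin{theorem}[From global to local]\label{thm:escape}
Take either global choice of parameters in Theorem~\ref{thm:upper}, and let $\sigma$ be the first $t\ge0$ with $s(w_t)\le3/4$. Then $\Pr[\sigma>T_1]\le\delta/4$.
\end{theorem}

\paragraph{Proof overview and organization.}
Section~\ref{sec:slow} bounds the growth of the lift before time $\sigma$. Section~\ref{sec:twin} shows that the difference of two coupled lifts grows faster than this.

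Up to time $T_1$ the rate is the constant $\eta=\eta_0$, and $\lambda\eta\le c_1g$. We generate $w_0=G/\|G\|$ from $G\sim N(0,I_n)$ and take $a_0=\|G\|$, so that $z_0=G$.

\subsection{A run far from $v_1$ grows slowly}\label{sec:slow}

\begin{lemma}\label{lem:slow}
Let $r=(\eta+4\eta^2)\lambda_1$ and $t_*=\lceil\log n/(\eta\lambda)\rceil$, so that $t_*\le T_1$. Then
\[
\E\left[\|z_{T_1}\|^2\one_{\sigma>T_1}\right]\le\frac{18}\lambda\exp\left(2rT_1-\tfrac32g\eta(T_1-t_*)\right).
\]
\end{lemma}
\begin{proof}
Put $\bar h=\eta+2\eta^2$, so that $h_t\le\bar h$ and $\bar h+\bar h^2\le\eta+4\eta^2$. Let $\ell=\lambda_1^{-1/2}\ge1$ and $d_t=(\E\|z_t-G\|^2)^{1/2}$. Since $G$ is independent of the stream, $\E(x_t^\top G)^2\le1$. Also $\E(x_t^\top(z_{t-1}-G))^2\le\lambda_1d_{t-1}^2$. Hence $\E(x_t^\top z_{t-1})^2\le\lambda_1(d_{t-1}+\ell)^2$. By~\eqref{eq:lift} and Cauchy--Schwarz,
\[
d_t^2\le d_{t-1}^2+2\bar h\lambda_1d_{t-1}(d_{t-1}+\ell)+\bar h^2\lambda_1(d_{t-1}+\ell)^2 .
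\]
Suppose $d_{t-1}\le B-\ell$ for some $B\ge2\ell$. Then $B\le2(B-\ell)$, so
\[
d_t^2\le(B-\ell)^2+2rB(B-\ell)\le((1+r)B-\ell)^2 .
\]
Starting from $d_0=0$ and $B=2\ell$, induction gives $d_t\le2\ell e^{rt}$. Because $\lambda_1\ge\lambda/2$, we have $e^{rt_*}\ge\sqrt n$. Thus
\[
\E\|z_{t_*}\|^2\le(\sqrt n+2\ell e^{rt_*})^2\le9\ell^2e^{2rt_*}\le18e^{2rt_*}/\lambda .
\]
On $\{\sigma\ge t\}$ we have $z_{t-1}^\top A_tz_{t-1}\le(\lambda_1-\frac34g)\|z_{t-1}\|^2$. Therefore, on that event,
\[
\E_{t-1}\|z_t\|^2\le\|z_{t-1}\|^2+(2\bar h+\bar h^2)z_{t-1}^\top A_tz_{t-1}\le e^{2r-3g\eta/2}\|z_{t-1}\|^2 .
\]
Apply Lemma~\ref{lem:kill} from time $t_*$ to time $T_1$.
\end{proof}

\subsection{The difference grows quickly}\label{sec:twin}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Obtain $G'$ from $G$ by resampling the first coordinate. Start a second run from $G'$ on the same stream, with lift $z_t'$ and hitting time $\sigma'$. Given the stream and $G_2,\dots,G_n$, the two runs are independent and identically distributed. Jensen's inequality gives
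\begin{equation}\label{eq:square}
\Pr[\sigma>T_1]^2\le\Pr[E],\qquad E=\{\sigma>T_1,\ \sigma'>T_1\}.
\end{equation}

We have $|a_0'-a_0|\le\|G'-G\|$, so $D_t=z_t'-z_t$ is almost linear by Corollary~\ref{cor:al}. Moreover $s(D_0)=0$. Let $\tau$ be the first time with $s(D_t)>7/8$. Theorem~\ref{thm:cone} and Lemma~\ref{lem:param} give $\Pr[\tau<\infty]\le\delta^2/32$.

On $\{\tau\ge t\}$, write $D_{t,1}=(1+X)D_{t-1,1}$. In the notation of~\eqref{eq:al}, $X=\xi_1/u_1$ and $u_1^2\ge1/8$. Since $(A_tu)_1=\lambda_1u_1$,
\[
|X|\le9\eta\le\tfrac12,\qquad\E_{t-1}X\ge\eta\lambda_1-C\lambda\eta^2,\qquad\E_{t-1}X^2\le C\lambda\eta^2 .
\]
Using $(1+X)^{-2}\le1-2X+CX^2$ and taking $c_1$ small, we get
\[
\E_{t-1}(1+X)^{-2}\le\exp(-2r+C\lambda\eta^2)\le\exp(-2r+g\eta/2).
\]
By Lemma~\ref{lem:kill}, $\E[D_{0,1}^2D_{T_1,1}^{-2}\one_{\tau>T_1}]\le\exp(-2rT_1+g\eta T_1/2)$.

Let $\delta'=\delta^2/96$. As $D_{0,1}\sim N(0,2)$, we have $\Pr[|D_{0,1}|<\delta']\le\delta'$. By Markov's inequality, outside an event of probability $\delta^2/32+2\delta'$,
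\begin{equation}\label{eq:fast}
D_{T_1,1}^2\ge\delta'^3\exp\left(2rT_1-\tfrac12g\eta T_1\right).
\end{equation}
On the other hand, $D_{T_1,1}^2\le2\|z_{T_1}\|^2+2\|z'_{T_1}\|^2$. By Lemma~\ref{lem:slow} and Markov's inequality, outside an event of probability $\delta'$,
\begin{equation}\label{eq:slow}
D_{T_1,1}^2\one_E\le\frac{72}{\lambda\delta'}\exp\left(2rT_1-\tfrac32g\eta(T_1-t_*)\right).
\end{equation}
If $E$,~\eqref{eq:fast} and~\eqref{eq:slow} all held, then
\[
K_1S\le g\eta T_1\le\tfrac32g\eta t_*+\log\frac{72}{\lambda\delta'^4}\le CS .
\]
Here $C$ depends on neither $K_1$ nor $K$, so this is impossible once $K_1>C$. Hence $\Pr[E]\le\delta^2/32+3\delta'=\delta^2/16$, and~\eqref{eq:square} completes the proof.
\end{proof}

\subsection{Combining with the local analysis}

\begin{proof}[Proof of the global part of Theorem~\ref{thm:upper}]
For each $t_0\le T_1$, apply Theorem~\ref{thm:cone} to $z_t$ on the event $\{\sigma=t_0\}\in\F_{t_0}$. With Lemma~\ref{lem:param} and Theorem~\ref{thm:escape}, this gives $\Pr[s(w_T)>\epsilon]\le\delta/4+\delta^2/32+\delta/4\le\delta$.
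\end{proof}

The normalized rule satisfies $z_t=(I+h_tx_tx_t^\top)z_{t-1}$ with $h_t=\eta_t$. Corollary~\ref{cor:al} is then immediate, so the same proof gives Theorem~\ref{thm:upper} for that rule.

\section{Lower Bounds: Returning to the Saddle Point}\label{sec:lower}

We now work under the assumptions of Theorem~\ref{thm:lower}. The constant $c_0$ is chosen last. Put
\[
H=\sum_{t\le T}\eta_t,\qquad\gamma_t=g\eta_t+\lambda\eta_t^2\le0.6\,\lambda\eta_t\le0.15\,\eta_t .
\]

\paragraph{Proof overview and organization.}
Section~\ref{sec:hard} defines the hard distributions, and Section~\ref{sec:total} shows that global success forces $gH\ge cS$. Parts (a) and (b) are proved in Section~\ref{sec:ab}. Section~\ref{sec:predict} shows that, near the end of the schedule, the weights follow a reference run that does not depend on $w_0$. Section~\ref{sec:steer} steers this run to the line through $e_2$ and proves (c) and (d).

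\subsection{The hard distributions}\label{sec:hard}

Each of the following distributions outputs $e_1$ with probability $g$. We call this outcome a \emph{kick}. Any probability left unassigned goes to the zero vector.
\begin{itemize}
\item For $2\le d\le1/\lambda$, the distribution $\cU_d$ also outputs, with probability $d(\lambda-g)$, a uniform unit vector in the span of $e_1,\dots,e_d$.
\item For $\alpha\in[0,1/2]$, the distribution $\cD_\alpha$ also has four \emph{basic} outcomes, each of probability $\lambda-g$:
\[
\alpha(e_1+e_2),\qquad\alpha(e_1-e_2),\qquad\sqrt{1-2\alpha^2}\,e_1,\qquad\sqrt{1-2\alpha^2}\,e_2 .
\]
\end{itemize}
All of them have top eigenvalue $\lambda$ and gap $g$. The covariance of $\cD_\alpha$ is $A=\mathrm{diag}(\lambda,\lambda-g,0,\dots,0)$ for every $\alpha$.

Let $\theta$ be the polar angle of the projection of the weights on the $(e_1,e_2)$-plane, so that $s(w)\ge\sin^2\theta$. By~\eqref{eq:lift}, an input in this plane with length $\rho$ and polar angle $\theta+\phi$ changes $\theta$ by an angle $\Delta$ with
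\begin{equation}\label{eq:angle}
\tan\Delta=\frac{h\rho^2\sin\phi\cos\phi}{1+h\rho^2\cos^2\phi}.
\end{equation}
Thus $|\Delta|\le\eta$ and $\Delta=\frac12\eta\rho^2\sin2\phi+O(\eta^2)$. For $\rho=1$,
\begin{equation}\label{eq:sine}
\sin\Delta=\frac{h\sin\phi\cos\phi}{\sqrt{1+(2h+h^2)\cos^2\phi}} .
\end{equation}

\subsection{The learning rates must have a large sum}\label{sec:total}

\begin{lemma}\label{lem:total}
If the schedule succeeds globally on i.i.d.\ $(\lambda,g)$-streams, then $\lambda H\ge0.8\log n$ and $gH\ge cS$.
\end{lemma}
\begin{proof}
Success implies $\E[1-s(w_T)]\ge0.99$. We test the schedule on three streams, with $z_0=w_0$.

\emph{The term $\log n$.} Let the input be $e_1$ with probability $\lambda/2$ and zero otherwise. This is a $(\lambda,g)$-stream. By~\eqref{eq:h} and $\|z_T\|\ge1$, we have $0.99\le\E z_{T,1}^2\le e^{1.2\lambda H}/n$. As $n\ge4$, this gives $\lambda H\ge0.8\log n$.

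\emph{The term $\log(1/\lambda)$.} Use $\cU_d$ with $d=\lfloor1/\lambda\rfloor$. Let $u_t$ be the normalized projection of $w_t$ on the first $d$ coordinates. A uniform input has the form $u_{t-1}\cos\phi+u^\perp\sin\phi$, where $u^\perp$ is a uniform unit vector of $\R^d$ orthogonal to $u_{t-1}$ and independent of $\phi$. It gives $u_t=u_{t-1}\cos\Delta+u^\perp\sin\Delta$, with $\Delta$ as in~\eqref{eq:sine} and independent of $u^\perp$. By~\eqref{eq:h}, $\sin^2\Delta$ lies between its value at $h=\eta$ and twice that value. A kick multiplies $u_{t-1,1}^2$ by at most $1+2.4\eta_t$. So there are deterministic $\kappa_t\in[0,1]$ with
\[
\E u_{t,1}^2\le(1-\kappa_t+2.4g\eta_t)\,\E u_{t-1,1}^2+\frac{2\kappa_t}{d-1}.
\]
Since $\E u_{0,1}^2=1/d$, induction gives $0.99\le\E u_{T,1}^2\le\frac2{d-1}e^{2.4gH}\le4\lambda e^{2.4gH}$. Hence $2.4gH\ge\log(1/\lambda)-2$.

\emph{The term $\log(1/\delta)$.} Use $\cU_2$, and write $w_{t,1}+iw_{t,2}=\exp(\ell_t+i\theta_t)$. A unit input at relative angle $\phi$ adds $\log M$ to $\ell+i\theta$, where
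\[
M=1-\eta e^{2\ell}\cos^2\phi+\eta e^{i\phi}\cos\phi,\qquad\operatorname{Re}M\ge0.99,\qquad|\operatorname{Im}M|\le0.05 .
\]
A kick has $\phi=-\theta$. The relative angles of the uniform inputs are independent and uniform, so we may draw them in advance. Condition on these angles, on the types of all inputs and on $\ell_0$. Then $\theta_0$ is still uniform, and $\theta_T=F(\theta_0)$ for a smooth function with $F(\theta+\pi)=F(\theta)+\pi$.

Let dots denote derivatives in $\theta_0$, and put $J=|\dot\ell|+|\dot\theta|$, which starts at $1$. A uniform input adds $-k\dot\ell$ to $\dot\ell+i\dot\theta$, where $k=2\eta y^2/M$. Since $|\operatorname{Im}k|\le\operatorname{Re}k\le1$, this does not increase $J$. A kick adds the further term $-\dot\theta\,\partial_\phi M/M$, and $|\partial_\phi M|\le2.1\eta$. So a kick multiplies $J$ by at most $1+4\eta$. Therefore $F$ is Lipschitz with constant $\Lambda=\exp(4\sum_{\rm kicks}\eta_t)$.

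The map $F$ sends $\R/\pi\mathbb Z$ onto itself, and the set $\{\sin^2\theta\ge1/2\}$ is half of this circle. Its preimage thus has probability at least $1/(2\Lambda)$. By Jensen's inequality, $\delta\ge\E[1/(2\Lambda)]\ge\frac12e^{-4gH}$.

Adding the three lower bounds on $gH$ gives $gH\ge cS$ when $\delta$ is small.
\end{proof}

\subsection{Sample complexity and constant rates}\label{sec:ab}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\kappa=g/(2\lambda-g)\le1/3$. Let $P_\vartheta$ output, with probability $2\lambda-g$, a unit vector in the plane whose polar angle $\psi$ has density $(1+2\kappa\cos2(\psi-\vartheta))/(2\pi)$. Otherwise it outputs zero. Its nonzero eigenvalues are $\lambda$ and $\lambda-g$, and its top eigenvector has angle $\vartheta$. The likelihood ratio of $P_\vartheta$ to $P_0$ has second moment at most $1+Cg^2\vartheta^2/\lambda$.

For $\vartheta=4\sqrt\epsilon$, no output has error at most $\epsilon$ under both laws. The start $w_0=e_1$ is locally admissible for both. Lemma~\ref{lem:com} gives $\delta\ge(1-\delta)^2\exp(-CTg^2\epsilon/\lambda)$, which is the claim.
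\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Write $\eta$ and $\gamma$ for the constant values of $\eta_t$ and $\gamma_t$. In the local setting take $w_0=\sqrt{2/3}\,e_1+\sqrt{1/3}\,e_2$.

First use $\cD_0$. The ratio $|w_{t,1}/w_{t,2}|$ is multiplied by $1+h$ on input $e_1$ and divided by $1+h$ on input $e_2$. So each step multiplies its conditional mean by at most
\[
1+\lambda(\eta+2\eta^2)-(\lambda-g)(\eta-\eta^2)\le1+3\gamma .
\]
With probability at least $1/2$ it starts at most $2$. So with probability at least $1/4$ it ends at most $4e^{3\gamma T}$. An error of at most $\epsilon$ requires it to be at least $\sqrt{(1-\epsilon)/\epsilon}$. Hence
\begin{equation}\label{eq:gammaT}
\gamma T\ge c\log(1/\epsilon)\ge1 .
\end{equation}

Next use $\cU_2$, and let $X_t=|\sin\theta_t|$. Fix $\mu\in(0,1]$ with $\mu^2\ge\lambda\eta^2/\gamma$, and put $q=\mu\gamma/(\lambda\eta)\le1$. Define $\Q$ by changing only the last $N=\lceil1/\gamma\rceil\le T$ steps. At each of these steps, reflect the coordinates so that $\theta\in[0,\pi/2]$, and give the relative angle of a uniform input the density $(1+q\sin2\phi)/(2\pi)$.

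By~\eqref{eq:sine}, $\Delta$ is odd in $\phi$ and $\sin2\phi\,\sin\Delta\ge\frac\eta3\sin^22\phi$. Under the new density, $\sin\Delta$ therefore has mean at least $q\eta/6$, and $\sin2\Delta$ has mean at most $2q\eta$. Such an input occurs with probability between $\lambda$ and $2\lambda$. A kick multiplies $X$ by a factor in $[1-2\eta,1]$. Now use $\cos\theta\ge1-\sin\theta$ and
\begin{align*}
|\sin(\theta+\Delta)|&\ge\sin\theta\cos\Delta+\cos\theta\sin\Delta,\\
\sin^2(\theta+\Delta)&=\sin^2\theta+\sin\theta\cos\theta\sin2\Delta+\cos2\theta\sin^2\Delta .
\end{align*}
They give
\begin{align*}
\E^\Q_{t-1}X_t&\ge(1-3\gamma)X_{t-1}+\mu\gamma/6,\\
\E^\Q_{t-1}X_t^2&\le X_{t-1}^2+4\mu\gamma X_{t-1}+2\lambda\eta^2\le(1+2\gamma)X_{t-1}^2+4\gamma\mu^2 .
\end{align*}
Condition on $\F_{T-N}$. Since $1\le N\gamma\le2$, the variable $X_T$ has $\Q$-mean at least $c(X_{T-N}+\mu)$ and second moment at most $C(X_{T-N}+\mu)^2$. By Paley--Zygmund, $\Q[X_T>c_2\mu]\ge c$ for an absolute constant $c_2$.

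Choose $\mu^2=\max\{\epsilon/c_2^2,\ \lambda\eta^2/\gamma\}\le1$, so that this event is a failure. In Lemma~\ref{lem:com} we may take $\chi_t=\lambda q^2$, and
\[
N\lambda q^2\le\frac{2\mu^2\gamma}{\lambda\eta^2}\le C+\frac{C\epsilon g}{\lambda\eta}.
\]
Thus $\delta\ge c\exp(-C\epsilon g/(\lambda\eta))$, which means $\eta\le C\epsilon g/(\lambda L)$. In particular $\gamma\le Cg\eta$, so~\eqref{eq:gammaT} gives $g\eta T\ge c\log(1/\epsilon)$. In the global setting, Lemma~\ref{lem:total} also gives $g\eta T\ge cS$. Substituting the bound on $\eta$ proves both claims.
\end{proof}

\subsection{The weights become predictable}\label{sec:predict}

From now on the schedule succeeds globally on i.i.d.\ streams, so Lemma~\ref{lem:total} applies. Let $m=\lfloor c_3S\rfloor$ for a small constant $c_3$. We have $m\ge2$ when $c_0$ is small. Going backwards from $T$, cut out $m$ consecutive \emph{windows} of steps, each with $16\le\sum\gamma_t\le17$. Let $t_1$ be the last time before these windows. Since $\sum_{t\le T}\gamma_t\ge gH\ge cS$, this is possible for small $c_3$, and
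\begin{equation}\label{eq:t1}
\sum_{t>t_1}\gamma_t\le Cc_3\,gH,\qquad\sum_{t\le t_1}\eta_t\ge0.9H .
\end{equation}

\begin{lemma}\label{lem:predict}
If $x_1,\dots,x_{t_1}$ are i.i.d.\ from $\cD_0$, then $\|w_{t_1}-e_1\|^2\le Ce^{-gH/2}$ with probability at least $1/8$.
\end{lemma}
\begin{proof}
The inputs are $e_1$, $e_2$ or zero, so every weight keeps its sign. Let $p,q$ be the absolute values of the first two weights. The input $e_1$ acts by
\[
(p,q)\mapsto\big(p(1+\eta-\eta p^2),\ q(1-\eta p^2)\big),
\]
and $e_2$ acts symmetrically. Both maps preserve $[0,1]^2$. Both also preserve the order ``$p\ge\tilde p$ and $q\le\tilde q$'', and the first map moves every point upwards in this order.

Let $\tilde w$ be the run from the same $w_0$ in which all kicks are replaced by zero. Then $p\ge\tilde p$ and $q\le\tilde q$ at all times. Because $h$ increases with $y^2$, a common input multiplies $p/q$ by at least the factor by which it multiplies $\tilde p/\tilde q$. Also, the coordinates $3,\dots,n$ of the lift never change. At time $t_1$ we therefore have
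\begin{equation}\label{eq:ratios}
\frac qp\le\frac{\tilde q}{\tilde p}\prod_{\rm kicks}(1+\eta_t)^{-1},\qquad
\frac{\|(w_{t_1,3},\dots,w_{t_1,n})\|}{p}\le\frac1{|w_{0,1}|}\prod_{t:\,x_t=e_1}(1+\eta_t)^{-1}.
\end{equation}

By symmetry, $w_{0,1}>0$ and $\tilde q\le\tilde p$ hold together with probability at least $1/4$. The density of $w_{0,1}$ is at most $\sqrt{n/(2\pi)}$, so $|w_{0,1}|\ge1/(10\sqrt n)$ except with probability $0.08$. By~\eqref{eq:t1}, the sums of $\eta_t$ over the index sets of the two products have means at least $0.9gH$ and $0.9\lambda H$. Their variances are at most their means, and $gH\ge cL$ is large. By Chebyshev's inequality, both sums are at least $0.9$ times their means, except with probability $0.01$.

All these events hold with probability at least $1/8$. Since $\log(1+\eta)\ge0.95\eta$, the first ratio in~\eqref{eq:ratios} is then at most $e^{-3gH/4}$. By $\lambda H\ge0.8\log n$ and $\lambda\ge2g$, the second is at most
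\[
10\sqrt n\,e^{-3\lambda H/4}\le10e^{-\lambda H/8}\le10e^{-gH/4}.
\]
So the component $w^\perp$ of $w_{t_1}$ orthogonal to $e_1$ has norm at most $11e^{-gH/4}$. Finally, $0<w_{t_1,1}\le1\le\|w_{t_1}\|$ gives $(1-w_{t_1,1})^2\le1-w_{t_1,1}^2\le\|w^\perp\|^2$.
\end{proof}

The \emph{reference run} $\bar w$ starts from $\bar w_{t_1}=e_1$ and then receives the same inputs as $w$. It is a function of the stream alone.

\begin{lemma}[Following the reference run]\label{lem:shadow}
Let the inputs up to $t_1$ be i.i.d.\ from $\cD_0$. Let the later inputs lie in the unit disk of the $(e_1,e_2)$-plane and be independent of $\F_{t_1}$. Suppose that they have conditional covariance $A$, except on a fixed set of steps with $\sum\eta_t\le13$. If $c_3$ is small enough, then for an absolute constant $c_4\in(0,1]$,
\[
\Pr[s(w_T)\ge3/4]\ge\tfrac18\left(\Pr[\bar w_{T,1}=0]-C\delta^{c_4}\right).
\]
\end{lemma}
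\begin{proof}
Lift both runs from time $t_1$ with initial scale $1$. Put $D_t=z_t-\bar z_t$ and $R_t=\|D_t\|^2/\|\bar z_t\|^2$. Lemma~\ref{lem:diff} applies, and $D_{t_1}\ne0$ almost surely.

Consider a step with covariance $A$, and write $\|D_t\|^2=(1+X)\|D_{t-1}\|^2$. By~\eqref{eq:al}, $|X|\le C\eta$ and $\E_{t-1}X\le2\eta\lambda+C\lambda\eta^2$. By~\eqref{eq:lift}, $\|\bar z_t\|^2\ge(1+Y)\|\bar z_{t-1}\|^2$, where $Y=2\eta(x^\top\bar z_{t-1})^2/\|\bar z_{t-1}\|^2\le2\eta$. The reference run stays in the plane, so $2\eta(\lambda-g)\le\E_{t-1}Y\le2\eta\lambda$. Since
\[
\frac{1+X}{1+Y}\le(1+X)(1-Y+Y^2)\le1+X-Y+C\eta Y,
\]
we get $\E_{t-1}R_t\le(1+C\gamma_t)R_{t-1}$. At an exceptional step, $R_t\le(1+3\eta_t)^2R_{t-1}$.

On the event of Lemma~\ref{lem:predict}, the bound~\eqref{eq:t1} now gives, for small $c_3$,
\[
\E_{t_1}R_T\le C\exp(-gH/2+Cc_3gH)\le Ce^{-gH/4}\le C\delta^{c_4}.
\]
If $\bar w_{T,1}=0$ and $R_T\le1/9$, then $|z_{T,1}|\le\frac13\|\bar z_T\|$ and $\|z_T\|\ge\frac23\|\bar z_T\|$, so $s(w_T)\ge3/4$. The reference run is independent of $\F_{t_1}$, and Markov's inequality finishes the proof.
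\end{proof}

\subsection{Steering the reference run}\label{sec:steer}

The basic outcomes of $\cD_{1/2}$ have length $1/\sqrt2$, and their values of $2\phi$ are equally spaced on the circle. This has two consequences through~\eqref{eq:angle}. Their first-order contributions cancel, so $|\E_{t-1}\Delta|\le C\gamma_t$ under $\cD_{1/2}$. And one of them has $\sin2\phi\ge1/\sqrt2$, so that $\Delta\ge\eta_t/7$. We call it the \emph{pushing input}.

\begin{lemma}[Crossing in one window]\label{lem:cross}
Let a run in the plane enter a window of $N$ steps with nonnegative first coordinate, and let it receive i.i.d.\ inputs from $\cD_{1/2}$. Its first coordinate becomes negative during the window with probability at least $c\exp(-CNg^2/\lambda)$.
\end{lemma}
\begin{proof}
Under $\Q$, step $t$ uses the pushing input with probability $q_t=\min\{1,K_2(g+\lambda\eta_t)\}$, and otherwise draws from $\cD_{1/2}$. For a large constant $K_2$ we have $\E^\Q_{t-1}\Delta\ge\gamma_t/2$. Indeed, this mean is at least $(K_2/7-C)\gamma_t$ if $q_t<1$, and at least $\eta_t/7$ if $q_t=1$.

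Stop the real-valued angle when it leaves $[-\pi/2,\pi/2]$. At that time the first coordinate is negative. The stopped angle increases by less than $4$, and the window has $\sum\gamma_t/2\ge8$. By optional stopping, the angle leaves the interval with $\Q$-probability at least $1/2$.

The pushing input has probability at least $\lambda/2$ under $\cD_{1/2}$. So Lemma~\ref{lem:com} applies with $\chi_t=2q_t^2/\lambda\le C(g^2/\lambda+\gamma_t)$. These sum to at most $CNg^2/\lambda+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use $\cD_0$ up to time $t_1$. For $t>t_1$ draw $x_t$ from $\cD_{\alpha_t}$, where $\alpha_t$ is the largest $\alpha\in[0,1/2]$ for which both inputs $\alpha(e_1\pm e_2)$ would give $\bar w_{t,1}\ge0$. Inputs along the axes multiply the first coordinate by a positive number. So $\bar w_{t,1}\ge0$ at all times, the value $\alpha=0$ always qualifies, and $\alpha_t$ exists by continuity. It depends only on past inputs, and $A_t=A$ for all $t$. We have thus defined a $(\lambda,g)$-stream.

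If $\alpha_t<1/2$, then by continuity one of the inputs $\alpha_t(e_1\pm e_2)$ gives $\bar w_{t,1}=0$ exactly. Once $\bar w_{t-1,1}=0$, the inputs $\alpha(e_1\pm e_2)$ give $\bar w_{t,1}=\pm\eta_t\alpha^2\bar w_{t-1,2}$. Both values are nonnegative at $\alpha=\alpha_t$, so both vanish. Hence the first coordinate stays zero for good.

Couple the reference run with a \emph{free run} that starts from $e_1$ at time $t_1$. At each step the free run takes the same one of the six outcomes, but always with $\alpha=1/2$. Let $\nu$ be the first time after $t_1$ at which $\alpha_t<1/2$ and a basic outcome is drawn. The two runs agree before $\nu$. So $\nu\le T$ whenever the first coordinate of the free run becomes negative by time $T$. Given the past and $\nu=t$, the four basic outcomes are equally likely. Therefore
\begin{equation}\label{eq:land}
\Pr[\bar w_{T,1}=0]\ge\tfrac14\Pr[\text{the first coordinate of the free run becomes negative}].
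\end{equation}

Suppose $T\le c_5\frac\lambda{g^2}S\log\frac S\delta$. At least $m/2$ windows have length at most $2T/m$. Put $\kappa=c_4/2$. If $c_5$ is small enough, Lemma~\ref{lem:cross} shows that each of these windows produces a crossing with probability at least $p=c(\delta/S)^\kappa$, given any past without a crossing. By~\eqref{eq:land} and $m\ge c_3S/2$,
\[
\Pr[\bar w_{T,1}=0]\ge\tfrac14\left(1-e^{-pm/2}\right)\ge c\min\{1,S^{1-\kappa}\delta^\kappa\}\ge c\,\delta^\kappa .
\]
By Lemma~\ref{lem:shadow}, the failure probability is at least $c\,\delta^\kappa-C\delta^{2\kappa}$. Since $\kappa\le1/2$, this exceeds $\delta$ when $c_0$ is small, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Since $\gamma_t\le\lambda\eta_t$, we have $\sum_{t>t_1}\eta_t\ge16m/\lambda$. So the steps after $t_1$ contain at least $m/\lambda$ disjoint intervals with $12\le\sum\eta_t\le13$. Fix one of length $N\le\lambda T/m$.

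Start a run from $e_1$ at the beginning of this interval and give it pushing inputs. As $12/7>\pi/2$, there is a first step in the interval at which its first coordinate would become nonpositive. The input at that step is not along an axis, so it is $\frac12(e_1\pm e_2)$. Replace it by $\alpha^*(e_1\pm e_2)$, with $\alpha^*\in(0,1/2]$ chosen by continuity to make the coordinate exactly zero, and stop there. This prescribes a deterministic sequence of at most $N$ inputs.

Now define an i.i.d.\ stream with covariance $A$. Independently at each step, it selects $\cD_{1/2}$ with probability $1/(4T)$, selects $\cD_{\alpha^*}$ with probability $1/(4T)$, and otherwise selects $\cD_0$. It then draws from the selected distribution. Let $E$ be the event that the prescribed inputs occur at their prescribed times and that all other steps select $\cD_0$. Then
\[
\Pr[E]\ge\left(1-\frac1{2T}\right)^T\left(\frac{\lambda-g}{4T}\right)^N\ge\frac12\left(\frac\lambda{8T}\right)^N .
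\]
Given $E$, the other inputs are i.i.d.\ from $\cD_0$. Such inputs fix $e_1$ and keep a zero first coordinate at zero, so $\bar w_{T,1}=0$. By Lemma~\ref{lem:shadow}, the failure probability given $E$ is at least $1/16$. Hence $\delta\ge\frac1{32}(\lambda/(8T))^N$, and $N\log(8T/\lambda)\ge L/2$.

Lemma~\ref{lem:total} gives $T\ge10H\ge8/\lambda$, so $\log(8T/\lambda)\le2\log T$. We conclude that $T\log T\ge mL/(4\lambda)\ge cSL/\lambda$.
\end{proof}

For fixed $\lambda$ and $g$ we have $S=\Theta(\log(n/\delta))$. Either $T\ge S^2\ge SL$, or $\log T\le2\log S$ and part (d) gives $T\ge cSL/\log S$. This proves~\eqref{eq:iid}.

\section{Conclusions and Future Directions}

We have found the worst-case convergence time of the biological Oja's rule on $(\lambda,g)$-streams, for warm and random starts and for constant and varying rates. The rule attains the information-theoretic rate after a burn-in that deterministic tuning cannot remove.

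\subsection{Biological aspects}
\paragraph{Noisy plasticity.}
The streams of Section~\ref{sec:steer} need the learning rates to high precision. Real synapses are noisy, and random step sizes are known to help in the regret setting~\cite{BGHS26}. We do not know whether random learning rates reduce the $\log^2(1/\delta)$ burn-in to $\log(1/\delta)$.

\subsection{Algorithmic aspects}
\paragraph{The exact burn-in for i.i.d.\ inputs.}
For fixed $\lambda,g,\epsilon$, our bounds for i.i.d.\ streams under the best schedule agree up to powers of $\log\log(n/\delta)$. When $g\ll\lambda$ they are further apart, and independence may allow a shorter burn-in.

\paragraph{Gap-free convergence.}
Lemma~\ref{lem:diff} makes no spectral assumption, but Theorem~\ref{thm:cone} uses the gap. A gap-free replacement for that theorem would be the first step towards tight gap-free rates.

\end{document}
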